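# Optimal Integrality Gaps for All Max-CSPs after Linearly Many Rounds of Gomory–Chvátal and Lovász–Schrijver LP Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, for every finite-domain maximum constraint satisfaction problem, the worst-case integrality gap left by a small linear number of rounds of cutting planes: it is the gap of the basic linear program. More precisely, every gap of that program survives δn rounds on suitable n-variable instances, up to an additive ε, where δ > 0 does not depend on n. Each round may add all Gomory–Chvátal cuts, all split cuts and all non-semidefinite Lovász–Schrijver cuts. The result applies to any relaxation in which each variable and each inequality concerns a single constraint. The best earlier bound we know of for all such problems is Ω(log n / log log n) Lovász–Schrijver rounds. We prove the same theorem for Boolean covering problems, which gives the optimal gap k − ε for vertex cover in k-uniform hypergraphs. We also show that the gaps survive branch-and-cut trees of exponential size that branch on variables and use at most δn rounds of cuts on each path. All of these follow from one geometric fact: on a locally sparse instance of bounded degree, linearly many rounds barely move the polytope.

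## 1 Introduction

A cutting planes procedure strengthens a linear relaxation by adding inequalities that its integral points must satisfy. The procedures of Gomory and Chvátal (GC) [6] and of Lovász and Schrijver (LS) [17] work in rounds and eventually reach the integral hull. The number of rounds used is the *rank*. For approximation, the question is how much rank is needed before the integrality gap starts to fall.

Buresh-Oppenheim, Galesi, Hoory, Magen and Pitassi [3] showed that for MAX-k-SAT and MAX-k-LIN with k ≥ 5 the answer is linear in the number of variables. They asked which other optimization problems behave in this way, and singled out Vertex Cover. Their proof is a game played on half-integral points. It relies on the fact that one variable of a wide clause can be set without disturbing the others. For Max-Cut, Unique Games and many other problems this fails: setting a variable biases its neighbors, and the bias spreads.

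Here we answer the question, for GC and LS, for all maximum constraint satisfaction problems (Max-CSPs) at once. Every such problem has a *basic linear program*, which chooses a distribution for each constraint and requires these distributions to agree on single variables. We show that it takes linear rank to improve on its worst-case guarantee by any constant.

### 1.1 Our Results and Context

In this overview, a *round* adds all GC cuts, all split cuts [8] and all LS cuts simultaneously. The theorems themselves allow stronger rounds. Our first result does not involve an objective function.

**Result 1** (Theorem 4.2): Fix ε > 0 and bounds on the degrees and domain sizes. There are constants g and c > 0 with the following property. Suppose the incidence graph of an instance has girth greater than g, and every set of w ≤ s nodes spans at most (1 + 1/g)w edges. Let P be its basic polytope and u the point at which all distributions are uniform. After ⌊cs⌋ rounds, the relaxation still contains all of (1 − ε)P + εu.

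This leads to our main theorem. Write opt and lp for the integral optimum and the value of the basic linear program, both normalized to lie in [0,1].

**Result 2** (Theorem 5.2): Let I₀ be any instance of any finite-domain Max-CSP, and let ε > 0. There are δ > 0 and arbitrarily large n-variable instances of the same problem whose optimum is at most opt(I₀) + ε, while their value after ⌊δn⌋ rounds is at least lp(I₀) − ε.

Cuts never increase a gap, so this is optimal up to ε for every problem. For example, value 1 − ε survives linearly many rounds on:

- Max-Cut instances of optimum at most 1/2 + ε;
- MAX-2-SAT instances of optimum at most 3/4 + ε;
- Unique Games with q labels and optimum at most 1/q + ε.

For I₀ take, respectively, a large complete graph, all four clauses on two variables, and all q cyclic shift constraints on two variables.

**Result 3** (Theorem 5.3): The analogous statement holds for minimizing the number of ones subject to monotone Boolean constraints. In particular, vertex cover in k-uniform hypergraphs has integrality gap k − ε after Ω(n) rounds, for every fixed k ≥ 2.

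**Result 4** (Theorems 6.1 and 6.2): These gaps survive branch-and-cut trees with fewer than 2^{δn} leaves that branch on single coordinates and use at most δn rounds on each path. For Max-CSPs they also survive δn rounds at the root followed by such a tree without further cuts, even if it branches on arbitrary linear disjunctions in the assignment variables.

Linear rank bounds were previously known for particular problems and classes. The closest work is that of Schoenebeck, Trevisan and Tulsiani [19]. Improving on [2], they obtained the optimal LS gaps for Vertex Cover and Max-Cut, the latter for a relaxation with a variable for every pair of vertices. For predicates that support a pairwise uniform distribution, linear bounds hold even for the sum-of-squares hierarchy [16]. For hypergraph vertex cover, the gap k − 1 − ε was known for linearly many rounds of the semidefinite procedure LS₊ [1], and Tourlakis [22] obtained k − ε for a slowly growing number of LS rounds. For GC, Chvátal, Cook and Hartmann [7] proved a linear rank bound for stable sets, and Singh and Talwar [21] proved gaps at large rank for several problems, including Max-Cut, Unique Games and Vertex Cover.

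For arbitrary CSPs, Ghosh and Tulsiani [11] showed that the basic gap survives Ω(log n / log log n) levels of the Sherali–Adams hierarchy, and therefore as many LS rounds. By [4], it then survives all linear extended formulations of polynomial size. Polynomially many Sherali–Adams levels are known to be necessary for some problems [5]. Result 2 cannot be reached along this route, because for every α > 0, n^α Sherali–Adams levels already beat the basic gap of Max-Cut [13].

Two restrictions in Result 2 are necessary. It is false for LS₊, which captures the Goemans–Williamson relaxation [12]. The loss of ε cannot be removed, since one LS round detects an odd cycle. We also stress that we prove no size lower bound for cutting planes proofs of unrestricted rank.

The proof follows the plan of [3]: protect a point for one round, then repair the resulting points by convex decomposition. From [19] we take the idea that conditioning should affect only a ball of constant radius. From [2, 5] we take the use of long paths in locally sparse graphs. There are three new ingredients:

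1. a symmetric protection matrix for *every* point whose local distributions are within a bounded factor of product form;
2. a protection lemma, at the same points, against the rounding of arbitrary integral linear forms;
3. a repair order in which each constraint is disturbed only polynomially often in the radius, while each disturbance does exponentially little harm.

Section 2 gives the definitions. Section 3 proves the protection lemmas, and Section 4 combines them on locally sparse instances. Section 5 derives the integrality gaps, Section 6 adds branching, and Section 7 lists open questions.

## 2 Definitions and Background

**Constraint satisfaction:** An instance has variables v with finite domains D_v, and constraints C. A constraint has a scope of distinct variables and a payoff f_C : D_C → [0,1], where D_C = ∏_{v∈C} D_v. We write opt(I) for the largest average payoff of an assignment. For a finite set Γ of payoff functions on a common domain, Max-CSP(Γ) consists of the instances that use only these functions.

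The *incidence graph* G joins each constraint to its variables. A *node* is a variable or a constraint.

**Definition 2.1.** The *basic polytope* P consists of the families ξ = (ξ_p), with one probability distribution ξ_p on D_p for each node p, such that ξ_v is a marginal of ξ_C whenever v ∈ C. The value val(ξ) is the average over C of the expectation of f_C under ξ_C. Its maximum over P is lp(I).

We identify assignments with the integral points of P. A node p is *fixed* in ξ if ξ_p is a point mass.

**Cutting planes:** For a convex subset Q of a unit cube, let cone(Q) = {(α, αξ) : α ≥ 0, ξ ∈ Q}. The extra coordinate has index 0.

**Definition 2.2.** A point ξ belongs to N(Q) if there is a symmetric matrix Y with Ye₀ = diag(Y) = (1, ξ) such that Ye_i and Y(e₀ − e_i) lie in cone(Q) for every coordinate i.

This is one round of LS.

**Definition 2.3.** For t ≥ 1, let

$$\Lambda_t(Q)=\bigcap_A \operatorname{conv}\{\xi\in Q: A\xi\in\mathbb Z^t\},\qquad T_t(Q)=N(Q)\cap\Lambda_t(Q),$$

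where A ranges over all integer matrices with t rows. We write T_t^r for r rounds of T_t.

Every GC cut and every split cut for Q is valid on Λ₁(Q), whatever the size of its coefficients. Larger t gives the lattice cuts of [9]. The operator T_t is monotone and maps Q to a convex subset of Q. A point that survives r rounds of T_t therefore survives r rounds of any mixture of these procedures.

### 2.1 Other formulations

**Definition 2.4.** An *encoding* is a linear map Φ in which every coordinate has the form ξ ↦ Σ_{b∈E} ξ_p(b), for some node p and some E ⊆ D_p. A *local relaxation* is a convex subset R of a unit cube, together with an affine objective, such that for some encoding Φ we have Φ(P) ⊆ R and the objective at Φ(ξ) equals val(ξ) for all ξ ∈ P. We call this objective val as well.

The condition Φ(P) ⊆ R holds whenever each inequality of R is valid for assignments and uses only coordinates determined by the scope of one constraint. Examples are P itself, the MAX-k-SAT and MAX-k-LIN relaxations of [3], and the relaxation of Max-Cut with vertex and edge variables.

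**Fact 2.5.** *Let Q ⊆ P be convex, let Φ be an encoding, and let F be a face of P. Then Φ(T_t(Q)) ⊆ T_t(Φ(Q)) and T_t(Q) ∩ F ⊆ T_t(Q ∩ F).*

*Proof.* For Λ_t, the first inclusion holds because AΦ is an integer matrix.

For N, let Y be as in Definition 2.2. Its columns lie in cone(P), so symmetry gives Σ_b Ye_{p,b} = Ye₀. In column (p,b), the entry (p,b) equals the top entry, so the other entries belonging to p vanish. Extend Φ by the identity on coordinate 0. These two observations show that ΦYΦᵀ has the required diagonal, and that its columns and their complements are images of sums of columns of Y.

The second inclusion holds because every convex decomposition within P of a point of F stays in F. ∎

### 2.2 Flatness

We use one theorem from the geometry of numbers.

**Theorem 2.6** (Kannan and Lovász [15]). *There is an absolute constant c₀ with the following property. Let 𝓛 be a full-rank lattice in a space of dimension h, and let K be a convex body in that space. Suppose that max_K φ − min_K φ > c₀h² for every nonzero linear function φ that is integral on 𝓛. Then every translate of K meets 𝓛.*

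## 3 Proving Rank Lower Bounds

Fix an integer d ≥ 2 and a number σ ∈ (0,1], and put B = (2/σ)^{d+1}. For an integer L ≥ 10 define

$$\rho=L+2,\qquad H=2(\rho+1)^2,\qquad \tau=\frac1{2H},\qquad g=20\rho .$$

Choose L so large that

$$9d^2B^3(1-1/B)^{(L-7)/2}\le \tau/3. \tag{3.1}$$

This is possible because the left side decays exponentially in L and the right side only quadratically. Throughout Sections 3 and 4, G has maximum degree at most d and girth greater than g.

### 3.1 Tame points

**Definition 3.1.** A distribution ν_C on D_C is *K-flat* if φ ≤ ν_C ≤ Kφ for some function φ(b) = ∏_{v∈C} φ_v(b_v) with nonnegative factors. A point ν ∈ P is *tame* if every ν_C is (2/σ)-flat.

The support of a flat distribution is the product of the supports of its marginals. Reweighting by a function of one variable preserves K-flatness, which is why we use this notion.

Let ν be tame, and let π_C be the product of the marginals of ν_C. Then

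$$\pi_C/B\le \nu_C\le B\pi_C. \tag{3.2}$$

To see this, put K = 2/σ and normalize φ to a product distribution. Then ν_C is within a factor K of this distribution, and the same is true of each of the at most d marginals.

We call ν′_z a *mild change* of ν_z if all of the following hold:

- the support does not grow;
- each nonzero entry is at least 1/B times the corresponding old entry;
- if z is a constraint and ν_z is K-flat, then ν′_z is (1+τ)K-flat.

Multiplying the entries by factors in [1 − τ/3, 1 + τ/3] is a mild change.

On any set of nodes that induces a tree, ν defines random values (b_p) as follows. Sample a root from its distribution and proceed outward. On passing from a constraint to a variable, copy the relevant coordinate. On passing from a variable to a constraint C, sample from ν_C conditioned on that variable. A consistent outcome in the supports has probability

$$\prod_p\nu_p(b_p)\Big/\prod_{\text{edges }vC}\nu_v(b_v).$$

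So the law does not depend on the root, has marginals ν_p, and is consistent under passing to subtrees. Along any path it is a Markov chain.

Balls of radius L + 6 induce trees. For p and z at distance at most L + 4, we can therefore define, on the supports,

$$R_{pz}(b,b')=\frac{\Pr[b_p=b,\ b_z=b']}{\nu_p(b)\,\nu_z(b')}.$$

**Lemma 3.2.** *Let ν be tame.*

1. *Every value of R_{pz} is zero or at least 1/B.*
2. *If dist(p,z) ≥ L − 3, then |R_{pz} − 1| ≤ θ, where θ = B(1 − 1/B)^{(L−7)/2}.*
3. *If the shortest path from p to z contains a fixed node, possibly an endpoint, then R_{pz} = 1.*

*Proof.* If the path has no constraint in its interior, each value of R_{pz} is zero or the reciprocal of a probability.

Otherwise let u₀, …, u_j be the variables on the path, where j ≥ 1 is the number of interior constraints. Every value of R_{pz} is a value of R_{u₀u_j}. By (3.2), the values of R_{u₀u₁} lie in [1/B, B]. Moreover, R_{u₀u_{i+1}}(a,a′) is the average of R_{u₀u_i}(a,·) under the law of b_{u_i} given b_{u_{i+1}} = a′. This proves (1).

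That conditional law is pointwise at least ν_{u_i}/B, and R_{u₀u_i}(a,·) − 1 has mean zero under ν_{u_i}. So each step multiplies the largest deviation from 1 by at most 1 − 1/B. Since j ≥ (dist(p,z) − 2)/2, part (2) follows.

Part (3) is the Markov property. ∎

### 3.2 Protection Lemmas

The first lemma conditions a tame point on the value of one node and cuts off the effect at a bounded distance. The cutoff must respect both the equations of P and the symmetry that LS requires.

**Lemma 3.3** (LS Lemma). *Let ν be tame. For every node p and every b with ν_p(b) > 0 there is a point ν^{p,b} ∈ P, in which p is fixed to b, such that:*

1. *ν = Σ_b ν_p(b) ν^{p,b} for every p;*
2. *each ν^{p,b}_z is a mild change of ν_z;*
3. *ν^{p,b}_z = ν_z unless p and z are joined by a path of length at most ρ on which no node is fixed in ν;*
4. *if a convex set Q contains all the points ν^{p,b}, then ν ∈ N(Q).*

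*Proof.* All functions below are defined on the supports of ν. We split a function f at a node p into parts located at nodes within distance one of p. If p is a variable, the only part is f^p = f. If p is a constraint C, the parts are

$$f^v(a)=\mathbb E_{\pi_C}[f\mid b_v=a]\quad(v\in C),\qquad f^C=f-\sum_{v\in C}f^v .$$

For functions f at p and h at z, define

$$\Psi(f,h)=\sum_{\operatorname{dist}(p',z')\le L}\operatorname{Cov}\big(f^{p'},h^{z'}\big),$$

where the sum is over pairs of parts and the covariances are taken in the tree law.

The form Ψ is symmetric and bilinear, and it vanishes if either argument is constant. If a function at C depends only on v, then all its parts other than the one at v are constant. Hence Ψ is the same whether we regard that function as located at v or at C.

Set

$$Y_{(p,b),(z,b')}=\nu_p(b)\nu_z(b')+\Psi(1_b,1_{b'}),\qquad \nu^{p,b}_z(b')=\frac{Y_{(p,b),(z,b')}}{\nu_p(b)},$$

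with zero entries outside the supports. The properties of Ψ show that ν^{p,b} satisfies all the equations of P and that (1) holds. For nonnegativity and (2), there are three cases.

*Distance at most L − 2.* No pair of parts is omitted, so Ψ is the true covariance and ν^{p,b}_z(b′) = ν_z(b′)R_{pz}(b,b′). If z = p, this is the point mass at b. If z is a constraint other than p, the factor R_{pz}(b,·) depends on only one variable of z, so flatness is preserved. By Lemma 3.2(1), the change is mild.

*Distance from L − 1 to L + 2.* For f = 1_b at a constraint C, (3.2) gives E|f^v| = π_C(b) ≤ Bν_C(b). Consequently, at any node p, the absolute means of the parts of 1_b sum to at most (1 + 2dB)ν_p(b) ≤ 3dBν_p(b). All pairs of parts are at distance at least L − 3, so by Lemma 3.2(2) each covariance is at most θ·E|f^{p′}|·E|h^{z′}| in absolute value. By (3.1),

$$|\Psi(1_b,1_{b'})|\le 9d^2B^2\theta\,\nu_p(b)\nu_z(b')\le(\tau/3)\,\nu_p(b)\nu_z(b').$$

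Thus every entry is multiplied by a factor in [1 − τ/3, 1 + τ/3].

*Distance greater than L + 2 = ρ.* Here Ψ = 0 and nothing changes.

For (3), suppose that the distance is at most ρ and the path contains a fixed node. If p or z is fixed, one argument of Ψ is constant. Otherwise an interior node is fixed. In the first case above, Lemma 3.2(3) applies directly. In the second, the path between any two parts contains every interior node of the path from p to z, so every covariance vanishes.

For (4), border Y with the row and column (1, ν). The result is symmetric, and its diagonal is (1, ν) by the first case. Column (p,b) is ν_p(b)·(1, ν^{p,b}), or zero if ν_p(b) = 0. By (1), subtracting it from column 0 leaves the sum of the other columns belonging to p. ∎

We turn to Λ_t. Call an assignment *compatible* with a tame point ν if each variable takes a value in the support of ν_v. A *move at v* is the difference of two compatible assignments that differ exactly at v. Its entries are 0 or ±1. Its nonzero entries lie in the support of ν, at v and at constraints containing v.

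For an integer matrix A with t rows, let E_A(ν) ⊆ ℝ^t be the span of the images of all moves. Put

$$\alpha=\tau\sigma B^{-H}/6,\qquad M=\lfloor c_0t^2/\alpha\rfloor+1 .$$

The next lemma extends the distinction between inequalities of small and large support that is used for GC in [7, 21].

**Lemma 3.4** (Lattice Lemma). *Let ν be tame, with all nonzero entries at least σB^{−H}. There is a set U of at most 2d²Mt variables for which one of the following holds.*

1. *No variable of U is fixed, and ν is a convex combination of points ν′ ∈ P with Aν′ ∈ ℤ^t. Each ν′ differs from ν only at U and at constraints meeting U, and there by a mild change.*
2. *Every tame point ν′ whose support lies in that of ν, and in which U is fixed, satisfies dim E_A(ν′) < dim E_A(ν).*

*Proof.* We first show that ν lies in the affine hull of the compatible assignments. Suppose that a linear function Σ_p⟨f_p, ξ_p⟩ is constant on them. Choose a reference value in each support. Expand each f_p in products of indicators of non-reference values of distinct variables. Such expansions are unique.

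Two constraints share at most one variable, so a product of two or more indicators occurs at no more than one node. Its coefficient must therefore be zero. The coefficients of each single indicator sum to zero over the nodes. Since the marginals of ν are consistent, the function takes the same constant value at ν.

Write E = E_A(ν). Any two compatible assignments differ by a sum of moves, so Aν + E contains an integer point. If E = {0}, then (1) holds with U empty. Assume from now on that E ≠ {0}.

Greedily choose families 𝓑₁, 𝓑₂, … of at most t moves each, such that the images of each family span E. We require that a variable at which one family moves neither equals nor shares a constraint with a variable at which another family moves.

Suppose the process stops before M families are chosen. Let U consist of the variables used, together with all variables that share a constraint with one of them. Then |U| ≤ (1 + d²)Mt, and the images of the moves at variables outside U do not span E. This gives (2).

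Otherwise let U be the set of variables used by the first M families, and form the Minkowski sum

$$W=\sum_{j=1}^M\alpha\operatorname{conv}(\pm\mathcal B_j),\qquad K=AW .$$

Different families have disjoint supports, so every entry of a vector in W is at most α in absolute value. The set K is a centrally symmetric convex body in E.

Let φ be a nonzero linear function on E that is integral on the lattice ℤ^t ∩ E. On the image of some move in each family, φ is a nonzero integer. The width of K/2 in direction φ is therefore at least αM > c₀t². By Theorem 2.6, every translate of K/2 within E meets the lattice coset X = {y ∈ E : Aν + y ∈ ℤ^t}.

It follows that 0 ∈ conv(X ∩ K). If not, some linear function ψ is negative on the finite set X ∩ K. Let y₀ maximize ψ on K. The translate y₀/2 + K/2 lies in K, and by symmetry ψ is nonnegative on it. It also meets X, which is a contradiction.

We thus have vectors w_i ∈ W with A(ν + w_i) ∈ ℤ^t, and a convex combination w̄ of them with Aw̄ = 0. With the same weights, the points ν + w_i − w̄ average to ν. They have integral images and satisfy the equations of P. Zero entries stay zero, and every other entry changes by at most 2α, which is at most a τ/3 fraction of its value. This gives (1). ∎

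## 4 Locally Sparse Constraints

**Definition 4.1.** A graph is *(g,s)-sparse* if its girth exceeds g and every set W of at most s nodes spans e(W) ≤ (1 + 1/g)|W| edges. A point μ ∈ P is *σ-full* if each μ_C is supported on a product set and all nonzero entries of μ are at least σ.

Here "supported on a product set" means that the support is exactly a product set.

**Theorem 4.2.** *For all d and σ there are g and c > 0 with the following property. Let G be (g,s)-sparse with maximum degree at most d, and let μ be σ-full. Let Q ⊆ P be a convex set containing every point of P that differs from μ at no more than s nodes. Then μ ∈ T_t^r(Q) whenever rt⁴ ≤ cs.*

Result 1 is the case Q = P, t = 1 and σ = εq^{−d}, where q bounds the domain sizes.

The protection lemmas cannot simply be iterated, since repeated mild changes would destroy tameness. After each round we therefore fix some further nodes, which then shield the rest of the graph.

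### 4.1 Closed sets

Keep the constants of Section 3, and put

$$\eta=\frac2g=\frac1{10\rho},\qquad \operatorname{def}(W)=(1+\eta)|W|-e(W),\qquad m^*=\frac{s}{2g(d+1)^\rho}.$$

We may assume m* ≥ 1, since otherwise a small enough c forces r = 0. Sparsity gives

$$|W|\le g\cdot\operatorname{def}(W)\quad\text{whenever }|W|\le s. \tag{4.1}$$

A set S of at most s nodes is *closed* if def(W) ≥ def(S) for every superset W of size at most s. This type of closure is due to Hrushovski [14]. The empty set is closed.

A set is *shortcut-free* if it contains every path of length at most 2ρ whose two ends lie in it.

**Lemma 4.3.** *Let S be closed, and let U be a set of nodes with def(S) + 2|U| ≤ m\*. There is a closed set S′ ⊇ S ∪ U with def(S′) ≤ def(S) + 2|U|. There is also a chain*

$$S=W_0\subseteq W_1\subseteq\dots\subseteq W_j=S'$$

*of shortcut-free sets in which each step adds at most 2ρ + 1 nodes.*

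*Proof.* By (4.1), |S ∪ U| ≤ s. Let S′ minimize def among the supersets of S ∪ U of size at most s. Then S′ is closed, and def(S′) ≤ def(S ∪ U) ≤ def(S) + 2|U|. By (4.1) again, |S′| + 2ρ ≤ s.

Suppose a path of length ℓ, with 2 ≤ ℓ ≤ 2ρ, has its ends in S′ and its interior outside S′. Adding the interior changes def by at most η(ℓ − 1) − 1 < 0, contradicting closedness. So S′ is shortcut-free.

We build the chain downward. Let S ⊊ W ⊆ S′ and X = W∖S, and measure degrees in G[W]. We claim that X contains either a node of degree at most one, or a path of 2ρ + 1 nodes that all have degree two.

Suppose every node of X has degree at least two, and let f be the number of edges between X and S. Since S is closed, e(W) − e(S) ≤ (1 + η)|X|. Equivalently,

$$\sum_{x\in X}(\deg x-2)+f\le 2\eta|X|.$$

So the set X₂ of degree-two nodes in X has size at least (1 − 2η)|X|. The number of edges of G[W] leaving X₂ is at most f + 3Σ_{x∈X}(deg x − 2) ≤ 6η|X|.

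The components of G[X₂] are paths and cycles. A cycle has more than g nodes and proves the claim. If there are no cycles, then two edges leave each component, so there are at most 3η|X| components. One of them has at least (1 − 2η)/(3η) ≥ 2ρ + 1 nodes. This proves the claim.

Delete from W the node or path given by the claim. If W was shortcut-free, so is the remaining set. Indeed, a path in W between two remaining nodes cannot pass through a node of degree at most one, and if it enters the deleted path it must traverse all 2ρ + 1 of its nodes. Repeat until S is reached. ∎

Define the *level* of a node z with respect to W by

$$h_W(z)=\max\{0,\ \rho+1-\operatorname{dist}(z,W)\},$$

with h_∅ = 0. It is at most ρ + 1, and it does not decrease as W grows.

**Lemma 4.4.** *Let W ⊆ W′, with W′ shortcut-free. If some path of length at most ρ from z to W′ avoids W, then h_{W′}(z) > h_W(z).*

*Proof.* This is immediate if dist(z,W) > ρ. Otherwise take a shortest path from z to W. It and the given path lie in the ball of radius ρ around z, which is a tree.

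Let y be their last common node. The path joining their far ends passes through y and has length at most 2ρ, so y ∈ W′. But y ∉ W, because y lies on the given path. Hence dist(z,W′) ≤ dist(z,y) < dist(z,W). ∎

### 4.2 The repair strategy

For a closed set S, call ν ∈ P *S-admissible* if every node of S is fixed in ν, and every ν_z is obtained from μ_z by at most (2ρ + 2)h_S(z) mild changes.

This number is at most H. Each μ_C is (1/σ)-flat, and (1 + τ)^H < 2. So any point of P obtained from μ by at most H mild changes per node is tame, and its nonzero entries are at least σB^{−H}. Both protection lemmas apply to such points.

**Lemma 4.5** (Repair Lemma). *Let ν be S-admissible, and let def(S) + 2|U| ≤ m\*. Suppose ν′ ∈ P arises from ν by at most one mild change at each node, and that every changed node is joined to U by a path of length at most ρ that avoids S. Then ν′ is a convex combination of S′-admissible points, where S′ is given by Lemma 4.3.*

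*Proof.* Start from ν′. Use Lemma 3.3(1) to condition on the nodes of W₁∖W₀ one at a time, then on those of W₂∖W₁, and so on. This expresses ν′ as a convex combination of points in which all of S′ is fixed. We count the changes at a node z along any branch of the process.

By Lemma 4.4, the initial change from ν to ν′ affects z only if h_{S′}(z) > h_S(z).

While W_i∖W_{i−1} is processed, all of W_{i−1} is fixed. By Lemmas 3.3(3) and 4.4, this stage affects z only if h_{W_i}(z) > h_{W_{i−1}}(z). In that case it makes at most 2ρ + 1 mild changes.

The total is at most (2ρ + 2)(h_{S′}(z) − h_S(z)), as required. The same count applies to every initial segment of the process. By induction, every intermediate point is therefore tame, which justifies each use of Lemma 3.3. ∎

For 0 ≤ m ≤ m*, let Q_m be the convex hull of all S-admissible points, over all closed S with def(S) ≤ m. Put

$$\kappa=4d^2Mt(t+1).$$

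Then κ ≤ c₁t⁴ for a constant c₁ depending only on d and σ.

**Lemma 4.6.** *If m + κ ≤ m\*, then Q_m ⊆ T_t(Q_{m+κ}).*

*Proof.* By convexity it suffices to treat an S-admissible point ν with def(S) ≤ m.

Lemma 4.5 with U = {p} places every ν^{p,b} in Q_{m+2}. By Lemma 3.3(4), ν ∈ N(Q_{m+κ}).

Now fix A and apply Lemma 3.4. In case (1), ν is a convex combination of points with integral image, and Lemma 4.5 places each of them in Q_{m+2|U|}. In case (2), use Lemma 4.5 with ν′ = ν to decompose ν into admissible points in which U is fixed, and apply Lemma 3.4 again to each of them.

Every occurrence of case (2) lowers dim E_A, so each branch reaches case (1) within t + 1 applications. Each application increases def by at most 4d²Mt. Hence ν ∈ conv{ξ ∈ Q_{m+κ} : Aξ ∈ ℤ^t}. ∎

*Proof of Theorem 4.2.* The point μ is ∅-admissible, so μ ∈ Q₀. An S-admissible point differs from μ at no more than |S|(d+1)^ρ nodes. By (4.1), this is at most s when def(S) ≤ m*, so Q_{m*} ⊆ Q.

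Lemma 4.6 and monotonicity now give μ ∈ T_t^r(Q) whenever rκ ≤ m*. Take c = 1/(2g(d+1)^ρc₁). ∎

## 5 Integrality Gaps from Rank Lower Bounds

We use the same kind of random instances as [11]. Let I₀ have n₀ variables and ℓ₀ constraints, each of arity at most k. For a multiple n of n₀, replace each variable by a *cloud* of n/n₀ variables. Make Δn copies of each constraint, where Δ ≥ 2 is an integer. In each copy, replace every variable by an independent, uniformly random member of its cloud.

**Lemma 5.1.** *Fix I₀, Δ and γ > 0. There is d such that for every g there is β > 0 with the following property. For large n, with probability at least 1/2, one can delete at most a γ fraction of the constraints so that the incidence graph is (g,βn)-sparse and has maximum degree at most d.*

*Proof.* Consider a variable of a given constraint. The expected number of other constraints containing it is at most Δℓ₀n₀. So the given constraint contains a variable of degree greater than d with probability at most kΔℓ₀n₀/d. Choose d ≥ max(k,2) so that this is at most γ/20. With probability at least 0.9, at most a γ/2 fraction of the constraints contain such a variable. Delete them.

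The expected number of cycles through exactly j constraints is at most (Δℓ₀n)^j k^{2j}(n₀/n)^j, which does not depend on n. So with probability 1 − o(1), deleting o(n) further constraints destroys all cycles of length at most g.

Finally, there are at most (e(1 + Δℓ₀)n/w)^w sets of w nodes. For each, there are at most 2^{kw} ways to select positions in its constraints. Each selected position is filled by a variable of the set with probability at most wn₀/n, independently. So for w ≤ n/n₀, the probability that some set of size w spans more than (1 + 1/g)w edges is at most

$$\Big(e(1+\Delta\ell_0)\,n_0\,2^k\,(wn_0/n)^{1/g}\Big)^w .$$

For small β, the sum over 1 ≤ w ≤ βn is less than 0.1. Deleting constraints cannot create a dense set. ∎

The next theorem allows the cuts to use the bound on the objective as an additional premise. By monotonicity, it implies Result 2.

**Theorem 5.2.** *Let I₀ be an instance of Max-CSP(Γ), and let 0 < ε < 1. There is δ > 0 such that for every large multiple n of n₀ there is an instance I of Max-CSP(Γ), with n variables and O(n) constraints, for which*

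$$\operatorname{opt}(I)\le \operatorname{opt}(I_0)+\varepsilon\qquad\text{and}\qquad T_t^r\big(R\cap\{\operatorname{val}\ge \operatorname{lp}(I_0)-\varepsilon\}\big)\neq\emptyset$$

*for every local relaxation R of I and all r, t with rt⁴ ≤ δn.*

*Proof.* Let γ = ε/4, and let q be the domain size. Fix an assignment to the n variables. Its expected value on the random instance equals the expected value on I₀ of the assignment that reads one random member of each cloud. This is at most opt(I₀).

By Hoeffding's inequality, the probability that some assignment has value above opt(I₀) + γ is at most qⁿ·exp(−2γ²Δℓ₀n). Choose Δ so that this tends to zero.

Take d from Lemma 5.1. Put σ₀ = γq^{−k} and σ = σ₀^k. Take g and c from Theorem 4.2, and then β from Lemma 5.1. Deleting a γ fraction of the constraints changes any average payoff by at most γ. We obtain a (g,βn)-sparse instance I of maximum degree at most d, with at least n constraints and opt(I) ≤ opt(I₀) + 2γ.

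Copy an optimal solution of the basic linear program of I₀ to all members of each cloud and to all copies of each constraint. Mix the resulting point with the uniform point, giving the latter weight γ. This yields μ ∈ P with all entries at least σ₀ and val(μ) ≥ lp(I₀) − 2γ.

Let s = min(β,γ)·n. Changing at most s nodes changes the value by at most γ. So Theorem 4.2 applies to Q = P ∩ {val ≥ lp(I₀) − ε}, with δ = c·min(β,γ). Fact 2.5 transfers the conclusion to R. ∎

We now allow hard constraints of covering type. A *covering instance* has Boolean variables, and each constraint requires its scope to lie in a nonempty upward-closed relation Ω_C. The *cost* is the fraction of variables equal to one, and opt is its minimum. The relaxation R consists of the x ∈ [0,1]ⁿ whose restriction to each scope lies in conv(Ω_C). Its minimum cost is lp.

**Theorem 5.3.** *Let I₀ be a covering instance, and let 0 < ε < 1. There is δ > 0 such that for every large multiple n of n₀ there is a covering instance I with the same relations, n variables and O(n) constraints, for which*

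$$\operatorname{opt}(I)\ge \operatorname{opt}(I_0)-\varepsilon\qquad\text{and}\qquad T_t^r\big(R\cap\{\operatorname{cost}\le \operatorname{lp}(I_0)+\varepsilon\}\big)\ne\emptyset$$

*whenever rt⁴ ≤ δn.*

*Proof.* Use the same random construction. Given an assignment x, define an assignment x⁰ to I₀ by setting a variable to zero exactly when at least an ε fraction of its cloud is zero. Then cost(x) ≥ cost(x⁰) − ε.

Suppose x⁰ violates a constraint. By monotonicity, x violates each copy of it with probability at least ε^k. For large Δ, the Chernoff bound and a union bound show that with probability 1 − o(1), every such x violates at least ε^kΔn/2 constraints. Apply Lemma 5.1 with γ = ε^k/(4ℓ₀) and with g chosen below. All such x remain infeasible after the deletions, so opt(I) ≥ opt(I₀) − ε.

To apply Theorem 4.2, exchange the two sides of the incidence graph. Each constraint C becomes a variable with domain Ω_C. Each variable v becomes a constraint node, whose values are lists of tuples, one for each C containing v. Let P be the basic polytope of this structure. Its incidence graph is unchanged.

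Define an encoding by letting Φ(ξ)_v be the probability under ξ_v that at least one tuple in the list gives v the value 1. On each scope, Φ(ξ) dominates the mean of ξ_C. Since conv(Ω_C) is upward closed in the unit cube, Φ(P) ⊆ R.

Copy an optimal fractional solution of I₀ to the clouds, and call it x*. For each C choose a distribution on Ω_C whose mean is x* on that scope. At v, first draw a bit with mean x*_v. Then draw the tuples independently from their distributions, conditioned on giving v that bit. This defines a point of P whose image has cost at most lp(I₀).

Mix this point with the uniform point, giving the latter weight ε/2. The result is σ-full for σ = (ε/2)2^{−kd}. Take g from Theorem 4.2 for this σ, and let s = min(β, ε/2)·n. Mixing raises the cost by at most ε/2, and so does changing at most s nodes. Theorem 4.2 and Fact 2.5 complete the proof. ∎

For vertex cover in k-uniform hypergraphs, let I₀ be the complete k-uniform hypergraph on n₀ vertices. Then lp(I₀) = 1/k and opt(I₀) = 1 − (k − 1)/n₀. Taking n₀ large and ε small gives Result 3.

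## 6 Adding Branching

A *branch-and-cut refutation* of a convex set is a tree labeled by convex sets, with the given set at the root and the empty set at every leaf. An inner node with label Z is of one of two kinds:

- a *round*, with one child whose label contains T_t(Z);
- a *branching*, with children Z ∩ {y_i = 0} and Z ∩ {y_i = 1} for some coordinate y_i.

The following proof adds the Prover–Delayer argument of [18] to the repair strategy.

**Theorem 6.1.** *In Theorems 5.2 and 5.3, δ can be chosen so that the following also holds. Consider a branch-and-cut refutation of R intersected with the stated bound on the objective. If every path has at most δn/t⁴ rounds, then the tree has at least 2^{δn} leaves.*

*Proof.* Use the notation of Section 4, where now m* = Ω(n). Choose δ so that δn ≤ m*/4 and c₁δn ≤ m*/2. Suppose there are fewer than 2^{δn} leaves.

We walk down from the root, maintaining a face F of P and calling some branchings *free*. After i rounds and j free branchings, the invariant is:

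- the current label contains Φ(Q_{m*−iκ} ∩ F);
- F contains an S-admissible point ν with def(S) ≤ 2j.

At the root, take F = P and ν = μ. A round preserves the invariant, by Lemma 4.6 and Fact 2.5.

At a branching, we intersect F with the face of P on which the branching coordinate has the value we choose. If that coordinate of Φ(ν) is integral, we choose its value. Otherwise the branching is free. Let p be the node that defines the coordinate, and apply Lemma 4.5 with ν′ = ν and U = {p}. The resulting admissible points lie in F, and both values of the coordinate occur among them. Go to a child with at most half of the current leaves.

Thus j < δn ≤ m*/4 throughout, and iκ ≤ m*/2. At the leaf we reach, 2j ≤ m* − iκ, so its label contains Φ(ν). This contradicts the label being empty. ∎

If cuts are made only at the root, much more general branching can be allowed. The *marginal vector* of ξ ∈ P is the list of its variable distributions ξ_v. In a tree that branches on arbitrary integer linear disjunctions in these coordinates, the leaves define convex sets that cover all assignments. The next theorem applies to any such cover. Related counting arguments appear in [10].

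**Theorem 6.2.** *In Theorem 5.2, δ can be chosen so that the following also holds. Let rt⁴ ≤ δn, and suppose at most 2^{δn} convex sets cover the marginal vectors of all assignments. Then one of them contains the marginal vector of a point of T_t^r(P) whose value is at least lp(I₀) − ε.*

*Proof.* Use the notation from the proof of Theorem 5.2. Under the product of the distributions μ_v, one of the sets has probability at least 2^{−δn}. By convexity it contains the conditional mean x̄.

Relative entropy with respect to a product measure is superadditive. Together with Pinsker's inequality, this gives Σ_v‖x̄_v − μ_v‖₁² ≤ 2δn. Put α_v = min(1, ‖x̄_v − μ_v‖₁/σ₀). Then

$$\bar x_v\ge(1-\alpha_v)\mu_v\qquad\text{and}\qquad\sum_v\alpha_v\le n\sqrt{2\delta}/\sigma_0 .$$

Independently for each v, keep μ_v with probability 1 − α_v. Otherwise replace it by a random point mass, chosen so that the overall mean is x̄_v. At every constraint that contains a replaced variable, use the product of the new marginals. At all other constraints keep μ_C.

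Every outcome is a σ₀^k-full point of P, and so lies in T_t^r(P) by Theorem 4.2. The mean of the outcomes lies there too, and its marginal vector is x̄. Its value is at least val(μ) − d√(2δ)/σ₀, which is at least lp(I₀) − ε for small δ. ∎

## 7 Open Questions

The main question left open is whether rank can be replaced by size. Must a GC or LS proof of unrestricted rank be exponentially long to beat the basic linear program on the instances of Section 5? Exponential bounds for unrestricted LS₊ refutations are now known [20], but they are for other formulas.

It would also be valuable to identify, for every Max-CSP, the gap that survives linearly many rounds of LS₊. Two more immediate questions are whether the factor t⁴ in Theorem 4.2 can be reduced to t, and which non-monotone hard constraints admit an analogue of Theorem 5.3.
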